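# Sampling Noise One Mode at a Time: An Elementary Proof of the Resolvable Expressive Capacity Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functions that a physical system can compute are limited by the noise in its measured outputs. Hu *et al.* quantified this limit by the resolvable expressive capacity (REC), found its value for any number of shots, and identified the extremal functions, called eigentasks. We give an elementary proof of their theorem. If signal and noise are diagonalized before the readout is trained, the training error becomes a sum of one-variable quadratics. Completing the squares gives one identity, from which both the capacity formula and the properties of the eigentasks can be read off. The proof uses no power series, normal equations, matrix square roots, or traces of operators on a function space. It assumes only finite second moments and also covers linearly dependent features.

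## I. Introduction

A physical system that responds to an input can serve as a learning machine. One measures $K$ of its degrees of freedom and combines them linearly to approximate a target function. Dambre *et al.* [1] assessed such a machine by adding up its accuracies over an orthonormal basis of targets. Without noise, this total counts the linearly independent functions of the input that the system supplies.

Real measurements fluctuate, and only a finite number $S$ of them can be averaged. Hu *et al.* [2] determined exactly how much capacity survives. Their answer depends on a $K\times K$ generalized eigenproblem, whose eigenvectors define the functions that the system resolves best. Their derivation expands features and targets in Taylor series and analyzes an infinite matrix.

Several related treatments are now available. Polloreno, Wang, and Tezak [3] analyzed noisy reservoirs through a normalized noise covariance. Polloreno [4] and Jeanfavre, Marković, and Haack [5] avoid power series by writing summed capacities as traces of products of projectors, which they reduce to finite matrices. Ramachandran and Massar [6] apply Parseval's identity to orthonormalized readouts to show that noise makes the total strictly smaller than $K$. A spectral capacity formula for temporal quantum reservoirs appears in Ref. [7].

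In this paper we ask how little is needed to prove the whole theorem, including its assertions about eigentasks. The derivations in Refs. [2, 4] solve the least-squares problem in matrix form and bring in the eigenproblem separately. We start from the eigenproblem, which is needed to state the theorem anyway. What remains of the least-squares problem is to find the vertices of $K$ parabolas.

The ingredients are classical. Diagonalizing a Gram matrix together with a quadratic penalty is the Demmler–Reinsch device from spline smoothing [8], and is closely related to canonical correlation analysis [9]. The summation over targets follows Refs. [1, 6]. Eigentask coordinates are used, after the theorem has been established, in Appendix C5 of Ref. [2]. The resulting error per mode also appears in Hu and Gao's study of generalization [10]. Our contribution is to use this change of coordinates as the proof of the theorem itself.

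Section II states the theorem, and Sec. III compares the proof with earlier ones. The proof is in Appendix A, and Appendix B extends it to singular Gram matrices.

## II. Theoretical Analysis

### A. Measured Features under Sampling Noise

Let the input $u$ have distribution $p$ on an arbitrary measurable space. For real square-integrable functions of the input, write $\langle f,g\rangle=\mathbb E_u[fg]$ and $\|f\|^2=\langle f,f\rangle$.

At fixed $u$, each shot returns a random vector in $\mathbb R^K$ with mean $\boldsymbol x(u)$ and covariance $\boldsymbol\Sigma(u)$. The average of $S\ge1$ independent shots is

$$
\bar{\boldsymbol X}(u)=\boldsymbol x(u)+\frac{\boldsymbol\zeta(u)}{\sqrt S},
\qquad
\mathbb E_{\mathcal X}[\boldsymbol\zeta]=0,
\qquad
\mathbb E_{\mathcal X}[\boldsymbol\zeta\boldsymbol\zeta^T]=\boldsymbol\Sigma(u),
\tag{1}
$$

where $\mathbb E_{\mathcal X}$ averages over measurement outcomes at fixed input. The noise may be non-Gaussian, correlated across features, and dependent on $u$. We assume finite second moments, so that the positive semidefinite matrices

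$$
\mathbf G=\mathbb E_u[\boldsymbol x\boldsymbol x^T],
\qquad
\mathbf V=\mathbb E_u[\boldsymbol\Sigma]
\tag{2}
$$

exist. As in Ref. [2], we take $\mathbf G$ to have full rank. Appendix B removes this restriction.

### B. Resolvable Expressive Capacity and Its Extremal Functions

The error of the weights $\boldsymbol W\in\mathbb R^K$ on a target $f\neq0$, and the capacity for that target, are

$$
\mathscr L(\boldsymbol W)=\mathbb E_u\mathbb E_{\mathcal X}\big[(f-\boldsymbol W^T\bar{\boldsymbol X})^2\big],
\qquad
C[f]=1-\frac{\min_{\boldsymbol W}\mathscr L(\boldsymbol W)}{\|f\|^2}.
\tag{3}
$$

Rescaling $f$ does not change $C[f]$, so we take $\|f\|=1$ throughout. The REC is $C_T=\sum_\ell C[f_\ell]$, where $\{f_\ell\}$ is a complete orthonormal basis of $L^2(p)$.

Let $\boldsymbol r^{(0)},\dots,\boldsymbol r^{(K-1)}$ solve the generalized eigenproblem

$$
\mathbf V\boldsymbol r^{(k)}=\beta_k^2\,\mathbf G\boldsymbol r^{(k)},
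\qquad
\boldsymbol r^{(j)T}\mathbf G\boldsymbol r^{(k)}=\delta_{jk},
\tag{4}
$$

with $0\le\beta_0^2\le\dots\le\beta_{K-1}^2$. The *eigentasks* are $y^{(k)}=\boldsymbol r^{(k)T}\boldsymbol x$, and the *measured eigentasks* are $\bar y^{(k)}=\boldsymbol r^{(k)T}\bar{\boldsymbol X}$. We abbreviate $c_k=1/(1+\beta_k^2/S)$.

The main theorem of Ref. [2], which we prove in Appendix A, states that for every $S$ and every complete orthonormal basis,

$$
\boxed{\;
C_T=\operatorname{Tr}\!\Big[\Big(\mathbf G+\frac1S\mathbf V\Big)^{-1}\mathbf G\Big]
=\sum_{k=0}^{K-1}\frac1{1+\beta_k^2/S}.
\;}
\tag{5}
$$

In particular, $C_T\le K$, and $C_T\to K=\operatorname{Rank}\mathbf G$ as $S\to\infty$. The theorem also characterizes the eigentasks.

1. **Capacities.** The $y^{(k)}$ are orthonormal, and $C[y^{(k)}]=c_k$.
2. **Saturation.** The capacities of any orthonormal family sum to at most $C_T$. The eigentasks attain this bound, and no family with fewer members does.
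3. **Extremality.** Each $y^{(k)}$ is a stationary point of $C$, and maximizes $C$ among targets orthogonal to $y^{(0)},\dots,y^{(k-1)}$.
4. **Noise.** The measured eigentasks obey $\mathbb E_u\mathbb E_{\mathcal X}[\bar y^{(j)}\bar y^{(k)}]=(1+\beta_k^2/S)\delta_{jk}$, and $\bar y^{(k)}$ estimates $y^{(k)}$ with mean squared error $\beta_k^2/S$.

The proof rests on the fact that different measured eigentasks are orthogonal in both signal and noise, so their weights can be trained separately. The best weight for $\bar y^{(k)}$ is the overlap $\langle f,y^{(k)}\rangle$ shrunk by the factor $c_k$, which gives

$$
C[f]=\sum_k c_k\,\langle f,y^{(k)}\rangle^2 .
\tag{6}
$$

Each eigentask thus distributes a total of $c_k$ among the targets of any orthonormal basis.

### C. Example: A Qubit with a Discontinuous Encoding

Let $u$ be uniform on $[-1,1]$ and fix $0<v\le1$. Prepare a qubit whose two measurement outcomes have probabilities $(1\pm v\operatorname{sgn}u)/2$, and use the outcome frequencies as features.

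Their sum equals $1$ and has no noise. Their difference, divided by $v$, has mean $\operatorname{sgn}u$ and variance $(1-v^2)/(Sv^2)$. The eigentasks are therefore $1$ and $\operatorname{sgn}u$, and

$$
C_T=1+\frac{Sv^2}{Sv^2+1-v^2}.
\tag{7}
$$

No power series represents these features on the input domain, but the proof below applies to them without change.

## III. Discussion

We have derived the REC formula and the properties of the eigentasks from one completion of squares. The table compares this argument with the original proof and with the projector method, in the form given in Ref. [4].

| Step | Original proof [2] | Projector method [4] | This proof |
|---|---|---|---|
| Setting | Taylor coefficients and an infinite moment matrix | Subspaces of a joint input–noise Hilbert space | $K$ real weights |
| Training | Matrix Tikhonov problem | Projector built from an adjoint and a pseudoinverse | Vertex of a parabola |
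| Sum over targets | Cyclicity of an infinite trace | Trace lemma, cyclicity, and conditional expectation | Parseval's identity |
| Spectrum | Diagonalization using matrix square roots | Diagonalization and conversion between two eigenproblems | One diagonalization |
| Eigentasks | Infinite eigenproblem reduced to a finite one | Require a further argument | Read from Eq. (6) |

The saving concerns the theorem as a whole. The first equality in Eq. (5), taken alone, also follows quickly from the normal equations and Parseval's identity. The second equality and the eigentasks then still call for Eq. (4). Appendix A shows that once Eq. (4) is available, the matrix solution of the least-squares problem can be dropped altogether.

## Appendix A: Proof of the capacity theorem

Appendix A1 proves Eqs. (5) and (6), and Appendix A2 reads off statements 1–4. We use two textbook facts.

* *Spectral theorem.* A symmetric bilinear form on a finite-dimensional real inner product space is diagonal in some orthonormal basis.
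* *Bessel–Parseval.* For an orthonormal family $\{f_\ell\}$ in a Hilbert space, $\sum_\ell\langle f_\ell,y\rangle^2\le\|y\|^2$, with equality exactly when $y$ lies in the closed span of the family.

### 1. Derivation of the capacity formula

Apply the spectral theorem to the form $\mathbf V$, with $\mathbf G$ as the inner product on $\mathbb R^K$. This gives a basis with

$$
\boldsymbol r^{(j)T}\mathbf G\boldsymbol r^{(k)}=\delta_{jk},
\qquad
\boldsymbol r^{(j)T}\mathbf V\boldsymbol r^{(k)}=\beta_k^2\delta_{jk}.
\tag{A1}
$$

These relations are equivalent to Eq. (4), since a vector is determined by its dot products with a basis. The first one says that the $y^{(k)}$ are orthonormal.

Write $\boldsymbol W=\sum_k\Omega_k\boldsymbol r^{(k)}$ and $a_k=\langle f,y^{(k)}\rangle$. The noise has mean zero at every input, so the terms linear in $\boldsymbol\zeta$ vanish from Eq. (3), leaving

$$
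\begin{aligned}
\mathscr L(\boldsymbol W)
&=1-2\langle f,\boldsymbol W^T\boldsymbol x\rangle+\boldsymbol W^T(\mathbf G+\mathbf V/S)\boldsymbol W\\
&=1+\sum_k\Big(\frac{\Omega_k^2}{c_k}-2a_k\Omega_k\Big)\\
&=1-\sum_kc_ka_k^2+\sum_k\frac{(\Omega_k-c_ka_k)^2}{c_k}.
\end{aligned}
\tag{A2}
$$

The minimum is at $\Omega_k=c_ka_k$, which proves Eq. (6). Summing over the targets and applying Parseval's identity to each unit vector $y^{(k)}$ gives

$$
\sum_\ell C[f_\ell]=\sum_kc_k\sum_\ell\langle f_\ell,y^{(k)}\rangle^2=\sum_kc_k .
\tag{A3}
$$

Finally, Eq. (4) gives $\mathbf G\boldsymbol r^{(k)}=c_k(\mathbf G+\mathbf V/S)\boldsymbol r^{(k)}$. Hence the $c_k$ are the $K$ eigenvalues of $(\mathbf G+\mathbf V/S)^{-1}\mathbf G$, and their sum is its trace. This proves Eq. (5). ∎

### 2. Properties of the eigentasks

*Capacities.* Put $f=y^{(k)}$ in Eq. (6).

*Saturation.* The first equality of Eq. (A3) holds for any orthonormal family, and each inner sum is at most $1$. Since every $c_k$ is positive, the total equals $C_T$ exactly when the closed span of the family contains all $K$ eigentasks. This requires at least $K$ members.

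*Extremality.* If $a_0=\dots=a_{k-1}=0$, then Eq. (6) gives $C[f]\le c_k\sum_ja_j^2\le c_k$. For any unit $h$ orthogonal to $y^{(k)}$, it also gives

$$
C[y^{(k)}\cos t+h\sin t]=c_k\cos^2t+C[h]\sin^2t,
$$

whose derivative vanishes at $t=0$.

*Noise.* By Eq. (1), the two quantities in statement 4 are $\boldsymbol r^{(j)T}(\mathbf G+\mathbf V/S)\boldsymbol r^{(k)}$ and $\boldsymbol r^{(k)T}\mathbf V\boldsymbol r^{(k)}/S$. Equation (A1) evaluates both. ∎

## Appendix B: Linearly dependent features

Let $\kappa=\operatorname{Rank}\mathbf G$ be arbitrary. We show that the theorem holds with $\kappa$ eigentasks in place of $K$, and with the Moore–Penrose pseudoinverse in Eq. (5). This extension is indicated in Ref. [2], and the corresponding spectral formula appears in Ref. [4].

### 1. Eigentasks and capacities

Being positive semidefinite, $\mathbf G$ and $\mathbf V$ both vanish on $N=\ker(\mathbf G+\mathbf V)$. Apply the spectral theorem to $\mathbf V$ on $N^\perp$, with $\mathbf G+\mathbf V$ as the inner product, and append any basis of $N$. Both forms are diagonal in the resulting basis of $\mathbb R^K$.

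Exactly $\kappa$ basis vectors have $\boldsymbol r^T\mathbf G\boldsymbol r>0$. List them first, scaled and ordered so that Eqs. (A1) and (4) hold for $k<\kappa$.

Each remaining basis vector has $\|\boldsymbol r^{(k)T}\boldsymbol x\|=0$. It adds only the term $\Omega_k^2\,\boldsymbol r^{(k)T}\mathbf V\boldsymbol r^{(k)}/S\ge0$ to Eq. (A2), and this term vanishes at $\Omega_k=0$. Equations (6) and (A3) and statements 1–4 follow as before, with sums over $k<\kappa$. In particular, $C_T\to\operatorname{Rank}\mathbf G$ as $S\to\infty$.

### 2. The trace with a pseudoinverse

Put $\mathbf A=\mathbf G+\mathbf V/S$. We have

$$
\mathbf G=\sum_{k<\kappa}(\mathbf G\boldsymbol r^{(k)})(\mathbf G\boldsymbol r^{(k)})^T,
$$

because the two sides agree as bilinear forms on the basis. Substituting $\mathbf G\boldsymbol r^{(k)}=c_k\mathbf A\boldsymbol r^{(k)}$ and using $\mathbf A\mathbf A^+\mathbf A=\mathbf A$ gives

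$$
\operatorname{Tr}(\mathbf A^+\mathbf G)
=\sum_{k<\kappa}c_k^2\,\boldsymbol r^{(k)T}\mathbf A\boldsymbol r^{(k)}
=\sum_{k<\kappa}c_k=C_T .
\tag{B1}
$$

This completes the proof for every rank. ∎

## References

[1] J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar, *Information processing capacity of dynamical systems*, Sci. Rep. **2**, 514 (2012).

[2] F. Hu, G. Angelatos, S. A. Khan, M. Vives, E. Türeci, L. Bello, G. E. Rowlands, G. J. Ribeill, and H. E. Türeci, *Tackling sampling noise in physical systems for machine learning applications: Fundamental limits and eigentasks*, Phys. Rev. X **13**, 041020 (2023); arXiv:2307.16083.

[3] A. M. Polloreno, R. R. W. Wang, and N. A. Tezak, *A note on noisy reservoir computation*, arXiv:2302.10862 (2023).

[4] A. M. Polloreno, *Innovation capacity of dynamical learning systems*, arXiv:2601.07257 (2026).

[5] M. Jeanfavre, D. Marković, and G. Haack, *What can a reservoir compute? Revealing computational structure from quantum dynamics*, arXiv:2612.16542 (2026).

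[6] R. Uma Ramachandran and S. Massar, *Information processing capacity of stationary physical systems: Theory, data-efficient estimation methods, and photonic demonstration*, arXiv:2605.19152 (2026).

[7] M. J. Kim, J. Bang, and T. Kim, *The power of quantum reservoir computing*, arXiv:2611.38598 (2026).

[8] A. Demmler and C. Reinsch, *Oscillation matrices with spline smoothing*, Numer. Math. **24**, 375 (1975).

[9] H. Hotelling, *Relations between two sets of variates*, Biometrika **28**, 321 (1936).

[10] F. Hu and X. Gao, *Generalization error in quantum machine learning in the presence of sampling noise*, arXiv:2410.14654 (2024).
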